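# Limits of the Economy of Scale in Blockchain Radio Access Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A blockchain radio access network (B-RAN) pools the links of many providers and is expected to improve as it grows. We ask where this improvement ends, using the Markovian model of Ling et al. with unlimited block size. At fixed traffic intensity, block rate and confirmation depth, we prove that the mean latency is nonincreasing in the number of links and stays above an explicit floor. When confirmation is much shorter than a session, we obtain two sharp asymptotic results. First, in many-link heavy traffic with first-come-first-served access, the latency is the maximum of the confirmation time and an independent variable with a closed-form density. Square-root dimensioning consequently gives way to a linear rule in large networks. Second, at fixed traffic intensity, the decay exponent of the mean wait for a link equals that of the Erlang system up to an explicit critical size. There it has a corner, after which it saturates.

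## I. Introduction

Wireless traffic keeps growing, while much of the deployed access infrastructure is reserved for the subscribers of a single operator. B-RAN [1] lets mutually distrustful providers share their links by recording access contracts on a blockchain. A central argument for this design is that a larger pool is less congested at the same utilization.

Ling *et al.* [2] introduced the queuing model of B-RAN. They observed numerically that latency falls as the number of links grows, and attributed this to the economy of scale. In an Erlang system this effect has no limit: the waiting time vanishes at every utilization below one. In B-RAN, however, all links are fed by one chain, and its random block times do not average out as providers join. *How much of the economy of scale survives?*

Kouvakis *et al.* [3], [4] extended the model to rejected requests and nested chains, using numerical solutions and Erlang-type expressions. Pooling benefits of blockchain-enabled services are also discussed in [5], [6]. In queuing theory, Borst *et al.* [7] solved a single-server model with Poisson collection epochs, which corresponds to one link and one confirmation. Smith and Whitt [8] proved classical pooling inequalities, and Halfin and Whitt [9] found the limit behind square-root dimensioning. Common shocks are known to weaken pooling. Pang and Whitt [10] studied service interruptions, Daw *et al.* [11] large independent batches, and Heemskerk *et al.* [12] infinite-server queues with resampled arrival rates.

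Three difficulties remain. 1) The size of each B-RAN batch depends on the time between two earlier batches, so results for independent batches do not apply. 2) With $N$ confirmations the chain has $N+1$ dimensions. 3) The bounds in [2] do not capture congestion in large networks: the upper bound needs more blocks than requests, and the lower bounds reduce to the confirmation delay. Our contributions are as follows.

- We prove the monotonicity observed in [2] and derive a latency floor valid for all stable parameters.
- We give the latency distribution in closed form in many-link heavy traffic, for any confirmation depth whose duration is negligible relative to a session. To our knowledge, this is the first many-server limit for the model.
- Under the same condition on the depth, we find a critical network size at which the congestion exponent departs from Erlang's.
- We determine how many spare links a large network needs, and how this number depends on the security level.

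Section II presents the model and Section III the floor. Sections IV and V treat heavy traffic and fixed traffic intensity, respectively. Section VI discusses dimensioning, and Section VII concludes. Table I lists the main symbols.

**Table I. Main variables (the mean service time $T^c$ is the time unit)**

| Symbol | Meaning | Symbol | Meaning |
|---|---|---|---|
| $\lambda$ | Request rate | $s$ | Number of links |
| $M=1/T^b$ | Block rate | $N$ | Required confirmations |
| $\rho=\lambda/s$ | Traffic intensity | $r=\lambda/M$ | Mean requests per block |
| $D$ | Latency of a request | $\mathsf L=\mathbb ED$ | Mean latency |
| $\mathsf W=\mathsf L-NT^b$ | Mean wait for a link | $\mathsf P_w$ | Probability of waiting for a link |

## II. B-RAN Queuing Model

### A. Model

As in [2], requests and blocks form independent Poisson processes of rates $\lambda$ and $M$. A request is confirmed by the $N$th block after its arrival. It then needs one of $s$ links for an independent exponential time of mean $1$. Its latency $D$ runs from arrival to the start of service. Confirmed requests are served in order of arrival. Throughout, $G$ denotes a Gamma$(N,1)$ variable, so the confirmation time is distributed as $T^bG$.

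Let $P$ be the number of unconfirmed requests, $j$ the number of confirmed requests waiting or in service, and $Z=P+j$. The unconfirmed requests are those that arrived since the $N$th last block. Hence $P$ is a sum of $N$ independent geometric variables of mean $r$.

We assume $\rho<1$ and work in steady state. By Loynes' construction [13], the stationary $j$ is the increasing limit obtained by starting the links empty at time $-t$ and letting $t\to\infty$. Little's law gives
$$\mathbb EZ=\lambda(\mathsf L+1),\qquad \mathbb E(j-s)^+=\lambda\mathsf W. \tag{1}$$

### B. Two Basic Relations

Write $\xi=Z-s$ and $\delta=s-\lambda$. The number of idle links is $(P-\xi)^+$.

**Lemma 1.** *Consider a request arriving at time $0$ to the stationary system. Let $H$ be the time of the $(\xi+1)$th subsequent service completion, with $H=0$ if $\xi<0$. Then*
$$D=\max\{T^bG,H\},$$
*where the confirmation time $T^bG$ is independent of $\xi$. Deleting the request does not change $H$.*

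*Proof.* Poisson arrivals see the stationary state, and future blocks are independent of it. Requests are confirmed in order of arrival. Thus neither this request nor a later one can start while $s$ earlier requests remain, that is, before $H$. Once fewer than $s$ remain, it starts as soon as it is confirmed. ∎

**Lemma 2.** *All moments of $Z$ are finite, and every $v$ of polynomial growth satisfies*
$$\mathbb E\Big[\lambda\big(v(\xi+1)-v(\xi)\big)+\big((P-\xi)^+-\delta\big)v(\xi)\Big]=0. \tag{2}$$
*In particular, $\mathbb E(P-\xi)^+=\delta$. If $\rho$ is fixed and $N\le M$, then $\|Z\|_p=O(s)$ for each $p$.*

*Proof.* Upward and downward crossings of each level balance:
$$\lambda\Pr\{Z=z-1\}=\mathbb E\big[(s-(P-\xi)^+)\mathbf 1\{Z=z\}\big].$$
Multiplying by $v(z-s)$ and summing gives (2) for bounded $v$. Take $v(\xi)=Q^p$, where $Q=\min\{\xi^+,n\}$ and $p\ge2$ is an integer. Then
$$\delta\,\mathbb EQ^p\le\lambda p\,\mathbb E(Q+1)^{p-1}+\mathbb EP^{p+1}.$$
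This bounds $\mathbb EQ^p$ uniformly in $n$, so all moments are finite and (2) extends by truncation. For $N\le M$ we have $\|P\|_{p+1}=O(1+Nr)=O(s)$, which gives the last claim. ∎

## III. Economy of Scale and Latency Floor

We first show that growth never hurts, and that its benefit is limited.

**Theorem 1.** *Fix $N\ge1$, $T^b>0$ and $\rho\in(0,1)$.*

1. *The mean latency $\mathsf L$ is nonincreasing in $s$.*
2. *For every $s$, we have $\mathsf L\ge\mathsf L_*$, where $\mathsf L_*$ is the unique solution of*
$$\mathsf L_*=\mathbb E\max\{T^bG,\ \rho\mathsf L_*-(1-\rho)\}. \tag{3}$$
*Moreover, $\mathsf L_*>NT^b$ if and only if $\rho>1/(1+NT^b)$.*

*Proof.* Part 1 is proved in Appendix A. For part 2, generate service completions by thinning a rate-$s$ Poisson process that is independent of the blocks and of the state at time $0$. Then $H\ge H'$, where $H'$ is the time of its $(\xi+1)^+$th point. The variable $H'$ is independent of $G$, and (1) gives
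$$\mathbb EH'\ge\mathbb E\xi/s=\rho\mathsf L-(1-\rho).$$
By Lemma 1 and Jensen's inequality, $\mathsf L\ge f(\mathsf L)$, where $f(\ell)=\mathbb E\max\{T^bG,\rho\ell-(1-\rho)\}$. The map $f$ is a nondecreasing contraction, so iterating it yields $\mathsf L\ge\mathsf L_*$. Finally, $f\ge NT^b$, and $f(NT^b)=NT^b$ exactly when $\rho NT^b\le1-\rho$. ∎

In original time units, the threshold reads $s<\lambda(T^c+NT^b)$. The floor therefore exceeds the confirmation delay exactly when the links could not carry the load if each request also held one during confirmation.

## IV. Latency Analysis of Large B-RAN

### A. A Closed-Form Law

Measured in mean block sizes $r$, the Poisson fluctuation $\sqrt\lambda$ and the spare capacity $\delta$ are
$$\sigma=\frac{M}{\sqrt\lambda},\qquad h=\frac{M(1-\rho)}{\rho}.$$
Confirmation adds a fluctuation of size $\sqrt N$, so the natural scale is $\omega=\sqrt{\sigma^2+N}$. Let $X$ be independent of $G$, with density
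$$p(x)\ \propto\ \exp\left(-\frac{hx+\frac12\mathbb E\big[((G-x)^+)^2\big]}{\sigma^2}\right),\qquad x\in\mathbb R. \tag{4}$$

**Theorem 2.** *Consider any sequence of systems with $\lambda\to\infty$ and $NT^b\to0$, in which $h/\omega$ stays in a compact subset of $(0,\infty)$. The depth $N$ may vary. Then*
$$\mathsf L=T^b\big(\mathbb E\max\{G,X\}+o(\omega)\big),\qquad \mathsf P_w=\Pr\{X>G\}+o(1). \tag{5}$$
*Furthermore, the Prokhorov distance between the laws of $(D/T^b-N)/\omega$ and $(\max\{G,X\}-N)/\omega$ tends to zero.*

*Proof.* See Appendix B. ∎

Theorem 2 reduces the $(N+1)$-dimensional chain to one explicit density. The reason is that a block moves many requests from $P$ to $j$ but leaves $Z$ unchanged. Thus $Z$ varies slowly and feels only the average effect of $P$. The proof combines stochastic averaging [14] with a comparison of stationary equations, as used for Erlang systems in [15].

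### B. Saturation

The ratio $N/\sigma^2=\lambda N/M^2$ determines which fluctuation dominates. Let $x_h$ be the unique solution of
$$\mathbb E(G-x_h)^+=h. \tag{6}$$

**Corollary 1.** *Assume the conditions of Theorem 2.*

1. *If $\lambda N/M^2\to0$ and $(s-\lambda)/\sqrt\lambda\to b$, then $\mathsf P_w$ tends to the Halfin–Whitt value*
$$\Big(1+be^{b^2/2}\int_{-\infty}^be^{-y^2/2}dy\Big)^{-1}.$$
2. *If $\lambda N/M^2\to\infty$, then Theorem 2 holds with $X$ replaced by the constant $x_h$. Moreover,*
$$\mathsf L=T^b\big(x_h+h+o(\sqrt N)\big)=\mathsf L_*+o(\sqrt N\,T^b).$$

*Proof.* See Appendix C. ∎

In heavy traffic, the Erlang behavior therefore ends at about $(T^c/T^b)^2/N$ links. Far beyond this size, the floor of Theorem 1 is attained. The network then acts like a playout buffer: requests confirmed early are all held until the same age $x_hT^b$.

**Example A.** For $N=1$ and fixed $h<1$, part 2 gives
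$$\mathsf L/T^b\to h+\ln(1/h),\qquad \mathsf P_w\to1-h.$$
At $h=0.1$, 90% of requests wait for a link however large the network is, and the latency is $2.40\,T^b$. For $N=2$, (6) becomes $(2+x)e^{-x}=0.1$, and the latency is $4.21\,T^b$. The lower bounds of [2] give only $T^b$ and $2T^b$. The example also shows that the reduction $\mathsf L(N)=\mathsf L(1)+(N-1)T^b$ of [2], [3] cannot be used in this regime.

## V. Critical Network Size

We now fix $\rho$ and let blocks be fast. Waiting for a link is then rare, and the economy of scale shows in the decay rate of $\mathsf W$. For the M/M/$s$ queue, the mean wait is $e^{-s(R(\rho)+o(1))}$, where
$$R(y)=y-1-\ln y\quad(0<y\le1),\qquad R(y)=0\quad(y>1).$$
Put $\psi(u)=u+e^{-u}$, and let $u_\rho>0$ solve $\rho\psi(u_\rho)=1$. Define
$$\kappa_c=\min_{0<u\le u_\rho}\frac{u}{R(\rho)-R(\rho\psi(u))}. \tag{7}$$

**Theorem 3.** *Fix $\rho\in(0,1)$. Let $M\to\infty$ with $N/M\to0$ and $s/M\to\kappa\in(0,\infty]$. Then*
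$$-\frac{\ln\mathsf W}{M}\ \to\ F(\kappa)=\min_{u\ge0}\big\{u+\kappa R(\rho\psi(u))\big\}, \tag{8}$$
*where $F(\infty)=u_\rho$. The constant $\kappa_c$ is positive and finite, and:*

1. *For $\kappa\le\kappa_c$, $F(\kappa)$ equals the Erlang exponent $\kappa R(\rho)$.*
2. *For $\kappa>\kappa_c$, $F(\kappa)<\kappa R(\rho)$. The derivative of $F$ jumps downward at $\kappa_c$, and $F(\kappa)\uparrow u_\rho$ as $\kappa\to\infty$.*

*Proof.* See Appendix D. ∎

The variable $u$ is the length of a single gap between blocks. Such a gap has probability $e^{-Mu}$, whatever the network size. When its requests are released, the load is multiplied by $\psi(u)$. The cost is linear in $u$, while the gain is quadratic for small $u$. Hence the minimizer in (8) jumps from $0$ to a positive value at the critical size $s\approx\kappa_cT^c/T^b$.

**Example B.** At $\rho=0.7$, the high-traffic setting of [2], we find $\kappa_c\approx16.6$, $F(\kappa_c)\approx0.94$ and $u_\rho\approx1.09$. A network of critical size already has about 86% of the exponent of an infinitely large one.

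## VI. Utilization–Security Trade-off

Given $\lambda$, $M$ and $N$, let $s_\alpha$ be the least $s>\lambda$ for which $\mathsf P_w\le\alpha$. Let $q_\alpha$ be the $\alpha$-quantile of $G$, and put $\eta_N(\alpha)=\mathbb E(G-q_\alpha)^+$.

**Corollary 2.** *Fix $\alpha\in(0,1)$. If $N/M\to0$ and $\lambda N/M^2\to\infty$, then*
$$s_\alpha-\lambda\ \sim\ \lambda T^b\,\eta_N(\alpha). \tag{9}$$
*In this regime, any stable choice $s=\lambda+O(\sqrt\lambda)$ gives $\mathsf P_w\to1$.*

*Proof.* Here $\omega\sim\sqrt N$. Standardized gamma laws converge to the normal law, so $\eta_N(\alpha)/\sqrt N$ is bounded away from $0$ and $\infty$. One link changes $h$ by $1/r=\sigma/\sqrt\lambda=o(\omega)$. For fixed $\gamma\in(0,1)$, we can therefore choose $s$ with $h=(1\pm\gamma+o(1))\eta_N(\alpha)$.

The left side of (6) is decreasing and 1-Lipschitz. Hence $x_h$ lies below (for $+$) or above (for $-$) $q_\alpha$ by at least a constant times $\sqrt N$. By Corollary 1, eventually $\mathsf P_w<\alpha$ or $\mathsf P_w>\alpha$, respectively. Adding a link never delays a request under first-come-first-served access, so (9) follows. The last claim holds because $\lambda T^b\sqrt N\gg\sqrt\lambda$ and $\alpha$ is arbitrary. ∎

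For $N=1$, the required spare capacity is simply $(1-\alpha)\lambda T^b$.

For deep confirmation, (9) prices security in links. Against an attacker with relative mining rate $\beta<1$, the success probability in [2, Corollary 2] is $\mathsf S=\mathbb E\min\{1,\beta^{N-n+1}\}$. Here $n$ is the negative binomial number of attacker blocks mined before the $N$th honest block.

With $z=2\beta/(1+\beta)$, we have $\mathsf S\le\mathbb Ez^{N-n}=(4\beta/(1+\beta)^2)^N$. The term $n=N$ has the same exponent (cf. [16]). Thus, for fixed $\beta\in(0,1)$ and $N\to\infty$ in Corollary 2,
$$\frac{s_\alpha-\lambda}{\lambda}\ \sim\ c_\alpha\,\frac{T^b}{T^c}\sqrt{\frac{\ln(1/\mathsf S)}{\ln\big((1+\beta)^2/(4\beta)\big)}},$$
where $c_\alpha=\mathbb E(\mathcal N-z_\alpha)^+$ for a standard normal $\mathcal N$ with $\alpha$-quantile $z_\alpha$. The right side does not depend on the network size.

## VII. Conclusions

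The economy of scale in B-RAN holds for all stable parameters, but the shared block process limits it. When confirmation is short relative to a session, we obtained the heavy-traffic latency law, the dimensioning rule that replaces the square-root rule, and the critical size for rare congestion. Theorems 2 and 3 are limit statements without convergence rates, and they do not cover confirmation times comparable to a session.

## Appendix

### A. Proof of Theorem 1, Part 1

Put $d(i)=\min\{i,s\}$ and define the generators
$$\mathcal B_sf(i)=s\big(f(i+1)-f(i)\big),\qquad \mathcal D_sf(i)=d(i)\big(f(i-1)-f(i)\big).$$
Condition on the block epochs and start the links empty at time $-t$. Between blocks, $j$ evolves under $\mathcal D_s$. A batch collected during a time $U$ is Poisson with mean $s\rho U$, so adding it applies $e^{\rho U\mathcal B_s}$. The law of $j(0)$ is therefore given by a finite product of these semigroups, with durations that do not depend on $s$.

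Let $\mathcal C$ be the set of nondecreasing convex functions on $\mathbb Z_+$ with bounded increments. The birth semigroup preserves $\mathcal C$, since it is a mixture of shifts. For deaths, let $a_i=f(i+1)-f(i)$ and $c_i=a_{i+1}-a_i$. The first and second differences of $f+\mathcal D_sf/s$ are
$$\Big(1-\frac{d(i+1)}s\Big)a_i+\frac{d(i)}sa_{i-1},$$
$$\Big(1-\frac{d(i+2)}s\Big)c_i+\frac{d(i)}sc_{i-1}+\frac{2d(i+1)-d(i)-d(i+2)}s\,a_i.$$
Both are nonnegative because $d$ is concave, and the first is at most $\sup_i a_i$. By uniformization, the death semigroup also preserves $\mathcal C$.

Let $q=s/(s+1)$, extend $f$ by linear interpolation, and put $\mathcal Kf(i)=f(qi)$. We claim that, for $f\in\mathcal C$,
$$\mathcal B_{s+1}\mathcal Kf\le\mathcal K\mathcal B_sf,\qquad \mathcal D_{s+1}\mathcal Kf\le\mathcal K\mathcal D_sf. \tag{10}$$
With $x=qi$, the first inequality reads $f(x+q)-f(x)\le q(f(x+1)-f(x))$. For $i\ge s+1$, the second reads $f(x)-f(x-q)\ge q(f(x)-f(x-1))$. Both follow from convexity. For $i\le s$, we have
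$$\mathcal Kf(i)=\Big(1-\frac i{s+1}\Big)f(i)+\frac i{s+1}f(i-1),$$
and both sides of the second inequality equal $-i\big[(1-\frac i{s+1})a_{i-1}+\frac{i-1}{s+1}a_{i-2}\big]$.

Let $\mathcal A$ stand for $\mathcal B$ or $\mathcal D$. By (10), the derivative in $u$ of $e^{u\mathcal A_{s+1}}\mathcal Ke^{(\tau-u)\mathcal A_s}f$ is nonpositive. Hence $e^{\tau\mathcal A_{s+1}}\mathcal Kf\le\mathcal Ke^{\tau\mathcal A_s}f$.

Apply this factor by factor to $f(i)=(i/s-1)^+$, for which $\mathcal Kf(i)=(i/(s+1)-1)^+$. Evaluate at $i=0$, average over the blocks, and let $t\to\infty$. It follows that $\mathbb E(j/s-1)^+=\rho\mathsf W$ is nonincreasing in $s$. ∎

### B. Proof of Theorem 2

Put $a=\sigma/\omega\le1$, $b=h/\omega$ and $\varepsilon=1/(r\omega)=a/\sqrt\lambda\to0$. Define
$$Y=\varepsilon(\xi-Nr),\qquad \Pi=\varepsilon(P-Nr),\qquad \Gamma=(G-N)/\omega.$$
Then (2) becomes
$$\mathbb E\Big[a^2\,\frac{v(Y+\varepsilon)-v(Y)}{\varepsilon}+\big((\Pi-Y)^+-b\big)v(Y)\Big]=0. \tag{11}$$

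*Step 1: Moments.* We may assume $N\le M$. Since $N/r=\sigma^2N/M$, we have $\mathbb E\Pi^2=(N+N/r)/\omega^2\le1$. The fourth cumulant of $P$ is $\operatorname{Var}P+6(\operatorname{Var}P)^2/N$, so $\mathbb E\Pi^4\le9+\varepsilon^2$.

Taking $v(y)=(y^+)^2$ in (11) gives
$$b\,\mathbb E(Y^+)^2\le2\mathbb EY^++\varepsilon+\mathbb E(\Pi^+)^3.$$
Taking $v(y)=\min\{y,0\}$ and using $(\Pi-Y)^+\ge\Pi-Y$ gives
$$\mathbb E(Y^-)^2\le1+(b+1)\|Y^-\|_2.$$
Thus $Y$ is bounded in $L^2$.

Let $T^bG_0$ be the age of the $N$th last block. Then $G_0$ has the law of $G$, and $P$ is conditionally Poisson with mean $rG_0$. Hence
$$\mathbb E\big(\Pi-(G_0-N)/\omega\big)^2=\frac{N}{r\omega^2}\le\frac NM\to0,$$
so $\Pi$ and $\Gamma$ have the same limit laws.

*Step 2: Separation of time scales.* Let $t_0=\sqrt{(N+\omega)/M}$. It tends to zero because $\omega/M\le\lambda^{-1/2}+\sqrt N/M$.

Let $C(t)$ count service completions in $[0,t]$. Its intensity $\lambda+\delta-(P-\xi)^+$ has mean $\lambda$ and mean absolute deviation at most $2\delta$. Its compensated martingale has variance $\lambda t$. Doob's inequality gives
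$$\varepsilon\,\mathbb E\sup_{t\le t_0}|C(t)-\lambda t|\le2bt_0+2a\sqrt{t_0}\to0. \tag{12}$$
The arrival count obeys the same bound. Since blocks do not change $Z$, stationarity gives $\mathbb E|Y(0)-Y(-t_0)|\to0$.

The variable $Y(-t_0)$ is independent of the requests and blocks in $(-t_0,0]$. These determine $\Pi(0)$ whenever the interval contains $N$ blocks. By Markov's inequality, that fails with probability at most $N/(Mt_0)\le t_0$. Therefore $Y$ and $\Pi$ are independent in every joint limit.

*Step 3: Identification.* It suffices to argue along subsequences on which $a\to a_*$, $b\to b_*>0$ and $(Y,\Pi)\Rightarrow(Y_*,\Gamma_*)$. Put $m(y)=\mathbb E(\Gamma_*-y)^+-b_*$. By Steps 1 and 2, (11) yields
$$\mathbb E\big[a_*^2v'(Y_*)+m(Y_*)v(Y_*)\big]=0,\qquad v\in C_c^1(\mathbb R). \tag{13}$$

This equation determines the law of $Y_*$. If $a_*>0$, it forces the density to be proportional to $\exp(a_*^{-2}\int_0^ym)$. If $a_*=0$, it forces $m(Y_*)=0$. The zero of $m$ is unique, because $m$ decreases from $+\infty$ to $-b_*$ and does so strictly wherever $m>-b_*$.

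Now let $\hat Y=(X-N)/\omega$. Integration by parts in (4) shows that $\hat Y$ satisfies (11) with the difference quotient replaced by $v'$ and $\Pi$ replaced by the independent variable $\Gamma$. The bounds of Step 1 apply to $\hat Y$, and its limits satisfy (13). Hence $\hat Y\Rightarrow Y_*$ and $\mathbb EY-\mathbb E\hat Y\to0$.

Taking $v=1$ gives $\mathbb E(G-X)^+=h$. Together with (1), this yields
$$\mathsf L/T^b=N+h+\omega\mathbb EY,\qquad \mathbb E\max\{G,X\}=N+h+\omega\mathbb E\hat Y,$$
which proves the first part of (5).

*Step 4: Individual latency.* We have $\xi/\lambda=T^b(N+\omega Y)=O_{\Pr}(t_0^2)$ and $1/(\varepsilon\lambda)=\omega T^b\le t_0^2$. By (12), $H\le t_0$ with probability tending to one. On $\{\xi\ge0\}$, the identity $C(H)=\xi+1$ and (12) give
$$H/T^b=N+\omega Y+o_{\Pr}(\omega).$$
On $\{\xi<0\}$, both $H/T^b$ and $N+\omega Y$ are smaller than $G$. Lemma 1 therefore gives
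$$(D/T^b-N)/\omega=\max\{\Gamma,Y\}+o_{\Pr}(1),$$
with $\Gamma$ independent of $Y$. This proves the claim on the law of $D$.

Finally, the events $\{H>T^bG\}$ and $\{Y>\Gamma\}$ can differ only when $|Y-\Gamma|\le o_{\Pr}(1)$. The limit $Y_*-\Gamma_*$ has no atom. Indeed, if $a_*>0$, then $Y_*$ has a density. If $a_*=0$, then $\omega^2\sim N$ and $\Gamma_*$ is standardized gamma or normal. The second part of (5) follows. ∎

### C. Proof of Corollary 1

In part 1, $a_*=1$ and $\Gamma_*=0$. The density of $Y_*$ is proportional to $\exp(-by-(y^-)^2/2)$, and $\Pr\{Y_*>0\}$ is the stated value.

In part 2, $a_*=0$, so $Y_*$ is the zero of $m$. The functions $\mathbb E(\Gamma-y)^+-b$ converge to $m$, so their zeros $(x_h-N)/\omega$ converge to $Y_*$. We may thus replace $X$ by $x_h$, and $\mathbb E\max\{G,x_h\}=x_h+h$.

For the floor, put $x_*=M(\rho\mathsf L_*-(1-\rho))$. Equation (3) gives
$$\mathbb E(G-x_*)^+=M\mathsf L_*-x_*=\rho h(1+\mathsf L_*).$$
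The right side is $h(1+o(1))$, since $\rho\to1$ and $\mathsf L_*\le\mathsf L\to0$. The same convergence of zeros gives $x_*=x_h+o(\omega)$. Hence $M\mathsf L_*=x_h+h+o(\omega)$. ∎

### D. Proof of Theorem 3

*Step 1: Infinitely many links.* Let $J$ be the number in service with infinitely many links and the same input and service times. Then $J\le j$ and $\mathbb EJ=\lambda=\mathbb E\min\{j,s\}$. Consequently,
$$\Pr\{j\ge s>J\}\le\mathbb E\big[\min\{j,s\}-\min\{J,s\}\big]=\mathbb E(J-s)^+,$$
so $\Pr\{j\ge s\}\le\mathbb E[J;\,J\ge s]$. Using (1), Lemma 2 and Hölder's inequality twice, we obtain for every $p\ge2$
$$\Pr\{J>s\}\le\lambda\mathsf W\le C_p\,s^2\Pr\{J\ge s\}^{(1-1/p)^2}. \tag{14}$$

Let $T_k$ be the age of the $k$th last block, with $T_k=0$ for $k\le0$, and let $U_k=T_k-T_{k-1}$. For $k>N$, the requests of gap $k$ were confirmed a time $T_{k-N}$ ago. Given the blocks, $J$ is therefore Poisson with mean $\lambda\Lambda$, where
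$$\Lambda=\sum_{k>N}U_ke^{-T_{k-N}}.$$

*Step 2: One long gap.* Keep the term $k=N+1$ and bound the later terms below by $\int_{T_{N+1}}^\infty e^{-t}dt$. This gives $\Lambda\ge e^{-T_N}\psi(U_{N+1})$. The variable $T_N$ is independent of $U_{N+1}$ and tends to zero in probability. Thus, for $u\ge0$ and $\gamma>0$,
$$\Pr\{\Lambda\ge e^{-\gamma}\psi(u)\}\ge(1-o(1))e^{-Mu}. \tag{15}$$

*Step 3: No block pattern has a better exponent.* We claim that, for $u,\gamma>0$,
$$\limsup M^{-1}\ln\Pr\{\Lambda>\psi(u)+\gamma\}\le-u. \tag{16}$$
Fix $A,c>0$ and let $K=\lceil AM\rceil$. In each interval $(T_{k-1},T_k]$ with $k\le K$, call the initial part of length $\min\{U_k,c/M\}$ *short* and the remainder *long*. The total long length is $V=\sum_{k\le K}(U_k-c/M)^+$.

For $t$ in interval $k$, write $e^{-T_{k-N}}=e^{-t}+\int_{T_{k-N}}^te^{-t'}dt'$. It follows that
$$\sum_{k\le K}U_ke^{-T_{k-N}}\le1+\iint e^{-t'}dt'\,dt,$$
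where the integral runs over pairs $t'<t\le T_K$ whose interval indices differ by less than $N$. There are three cases.

- Pairs with $t$ short contribute at most $Nc/M$, since each $t'$ is paired with at most that length of short points.
- Pairs with $t$ long and $t'$ short contribute at most $VNc/M$.
- If a long point $t$ is preceded by long length $w$, the integral over long $t'$ is at most $1-e^{-w}$. These pairs contribute at most $\int_0^V(1-e^{-w})dw=\psi(V)-1$.

For the terms $k>K$, let $\Omega$ be the event that $k/(2M)\le T_k\le2k/M$ for all $k\ge K/2$. Chernoff's bound gives $\Pr(\Omega^c)=O(e^{-AM/12})$. Eventually $N\le K/2$, and then $T_{k-N}\ge T_k/8$ on $\Omega$ for all $k>K$. These terms thus sum to at most $\int_{T_K}^\infty e^{-t/8}dt\le8e^{-A/16}$. Altogether, on $\Omega$,
$$\Lambda\le\psi(V)+(1+V)Nc/M+8e^{-A/16}.$$

Choose $A\ge12u$ with $8e^{-A/16}<\gamma/2$. For large $M$, the event in (16) is contained in $\Omega^c\cup\{V>u\}$. For $0<\theta<1$,
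$$\Pr\{V>u\}\le e^{-\theta Mu}\Big(1+\frac{\theta e^{-c}}{1-\theta}\Big)^K.$$
Letting $M\to\infty$, then $c\to\infty$, then $\theta\to1$ proves (16).

*Step 4: The exponent.* Suppose $\kappa<\infty$. A Poisson variable of mean $sy$ exceeds $s$ with probability $e^{-s(R(y)+o(1))}$, and this probability increases with $y$. By (15), letting $\gamma\to0$ and optimizing over $u$,
$$\liminf M^{-1}\ln\Pr\{J>s\}\ge-F(\kappa).$$

Conversely, $\Pr\{J\ge s\mid\Lambda\}\le e^{-sR(\rho\Lambda)}$. Split the range of $\Lambda$ at the points $\psi(i\gamma)+\gamma$, for $1\le i\le\lceil u_\rho/\gamma\rceil$. By (16), the bounded cell with index $i\ge0$ has decay exponent at least
$$i\gamma+\kappa R\big(\rho\psi((i+1)\gamma)+\rho\gamma\big).$$
The unbounded cell has exponent at least $u_\rho\ge F(\kappa)$. Letting $\gamma\to0$ gives $\limsup M^{-1}\ln\Pr\{J\ge s\}\le-F(\kappa)$. Now (8) follows from (14) as $p\to\infty$.

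Since $R(\rho\psi(u))>0$ for $u<u_\rho$, we have $F(\kappa)\uparrow u_\rho$. For $\kappa=\infty$, Theorem 1 bounds $\mathsf W$ by its value at $\lceil\kappa'M\rceil$ links, for any finite $\kappa'$. The decay exponent is therefore at least $u_\rho$. In the other direction, Jensen's inequality gives
$$\mathsf W\ge\mathbb E(J-s)^+/\lambda\ge\mathbb E(\Lambda-1/\rho)^+.$$
Applying (15) with any $u>u_\rho$ and small $\gamma$ shows that the exponent is at most $u_\rho$.

*Step 5: The corner.* The function $\Delta(u)=R(\rho)-R(\rho\psi(u))$ is positive for $u>0$ and is $O(u^2)$ at zero. Hence the minimum in (7) is positive and is attained at some $u_c>0$. We have
$$F(\kappa)=\kappa R(\rho)+\min_{0\le u\le u_\rho}\{u-\kappa\Delta(u)\}.$$
The minimum is zero for $\kappa\le\kappa_c$ and is at most $-(\kappa-\kappa_c)\Delta(u_c)$ for $\kappa>\kappa_c$. Since $F$ is concave, its derivative drops by at least $\Delta(u_c)$ at $\kappa_c$. ∎
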